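\documentclass[10pt]{article}
\usepackage[margin=3.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exa}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PE}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\head}[1]{\medskip\noindent{\itshape\bfseries #1}}

\title{\bf Confidence intervals for multilayer lasso networks\\
with an arbitrary sigmoidal activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the entropy, the Rademacher complexity and the minimax regression error of lasso-regularized neural networks of unbounded width. The result covers every depth, every input dimension $d\geq2$, and every activation that is a cumulative distribution function. The three quantities are given by one explicit recursion in two moduli of smoothness of the activation. The minimax error is attained in probability with independent, possibly nonstationary samples.

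Two thresholds follow. The one-layer exponent persists at all depths if and only if the H\"older exponent of the activation is at least $(3d+1)/(2d+2)$. An error of order at most $n^{-1/2}$ is possible at all depths if and only if this exponent is at least $1$. Below $1$, the exponent of the best possible rate tends to zero as the depth grows.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper takes up a question raised by \cite{Bar22}, where confidence intervals for regression are illustrated with the lasso-regularized networks
\begin{align}
x\mapsto c_0+\sum_{i=1}^N c_i\,\sigma(a_i\cdot x+b_i),\qquad \sum_{i=0}^N|c_i|\leq B .
\end{align}
The parameters $(a_i,b_i)\in\R^d\times\R$ are free, and $\sigma$ is \emph{any} cumulative distribution function. By \cite[Theorem 3.4]{Bar22}, least squares on $n$ observations has excess risk of order at most $\sqrt{\log n/n}$, whatever the number of units $N$. A footnote there suggests that several layers can be analyzed in a similar way.

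To add layers, let $\cF_0$ be the family of linear functions on $\R^d$, and for $L\geq1$ let
\begin{align}\label{defF}
\cF_L:=\Big\{c_0+\sum_{i=1}^Nc_i\,\sigma(g_i+b_i):\ N\in\mathbb N,\ g_i\in\cF_{L-1},\ b_i\in\R,\ \sum_{i=0}^N|c_i|\leq B\Big\}.
\end{align}
These are the networks with $L$ hidden layers of arbitrary widths. We ask for which activations the lasso constraint still yields a bound of order $n^{-1/2}$ and, more ambitiously, what the best bound is for each $(\sigma,d,L)$.

For $L=1$ the answer is known. The relevant entropy exponent is $\frac12+\frac1{2d}$ for every $\sigma$ \cite{Mak96,SX24}, which corresponds to the squared error $n^{-(d+1)/(2d+1)}$. For several layers, bounds free of the widths go back to \cite{Bar98}, and the contraction principle gives the order $n^{-1/2}$ when the activation is Lipschitz \cite{GRS18,BK19,EW20}. These bounds do not identify the rate in a fixed dimension. The recent study \cite{NN26} of deep variation spaces inherits its entropy lower bounds from the shallow class and leaves the sharp deep rate open, while \cite{DS26} shows that a second hidden layer improves approximation under a norm constraint.\footnote{These multilayer works constrain the first layer as well, and most of them concern the ReLU activation, so their families differ from \eqref{defF}.}

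We give an answer for every $\sigma$, with no regularity assumption. In \eqref{defE} below we define a sequence $E_L(m)$ by an explicit recursion in $L$. Up to logarithmic factors, $E_L(m)$ is the accuracy to which $\cF_L$ can be covered by $e^m$ functions (Theorems \ref{upper} and \ref{lower}). In the same sense, the worst-case Rademacher complexity and the minimax squared error are respectively
\begin{align}
\max_{m\leq n}\sqrt{\frac mn}\,E_L(m)\qquad\text{and}\qquad \max_{m\leq n}\Big(E_L(m)^2\wedge\frac mn\Big)
\end{align}
(Theorems \ref{rad} and \ref{risk}). The recursion has two terms because a layer can do two things: amplify a small function, and multiply two small functions. The lower bound uses both operations, and the upper bound shows that nothing else contributes.

Three regimes result, according to the H\"older exponent $s$ of $\sigma$ (Corollary \ref{tri}). If $s\geq(3d+1)/(2d+2)$, depth does not change the exponent of the rate. If $1\leq s<(3d+1)/(2d+2)$, the second layer already costs a power of $n$, but the rate stays faster than $n^{-1/2}$. If $s<1$, the exponent tends to zero with the depth. In this last case the multilayer analogue of \cite[Theorem 3.4]{Bar22} fails for every estimator.

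Several ideas used below are borrowed. Putting random signs on a pairing with few crossings is the discrepancy argument of \cite{MWW93}. Obtaining products from a second derivative of the activation is classical \cite{Pin99}. Our lower bound is related to the oscillating ridge functions of \cite{SX24} and to the lower bounds for convex hulls in \cite{Gao01}. The passage from entropy to risk is standard, and we include it to cover nonstationary samples. The contribution is the formula for $L\geq2$ and its consequences. We do not determine the powers of the logarithms, and we make no computational claim.

\subsubsection*{Organization of the paper}
Section \ref{secpre} defines $E_L$ and relates it to a Gaussian smoothing of $\sigma$. Sections \ref{secupp} and \ref{seclow} prove the upper and the lower entropy estimates. Section \ref{seccon} derives the confidence intervals, proves their optimality, and computes the exponents.

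\section{Preliminary conventions and observations}\label{secpre}

Section \ref{secnot} fixes the notation and states the external results that we need. Section \ref{secsmo} decomposes $\sigma$ into smooth pieces, which will serve for both entropy estimates.

\subsection{Notation and setup}\label{secnot}

\head{Constants.} We fix $d\geq2$, $B>0$ and a cumulative distribution function $\sigma$. For $L\geq1$ the family $\cF_L$ is convex, symmetric and bounded by $B$. The letters $C,c$ denote positive constants that depend only on $(d,B,\sigma,L)$ and may change from line to line. With $\ell_n:=2+\log n$, we write $a\preceq_n b$ for $a\leq\ell_n^Cb$, and $a\approx_nb$ when also $b\preceq_na$.

\head{Moduli of the activation.} For $u,v\geq0$ let
\begin{align}
\omega_1(u)&:=\sup_{x}\big(\sigma(x+u)-\sigma(x)\big),\\
\omega_2(u,v)&:=\sup_{x}\ \sup_{a\in[0,u],\,b\in[0,v]}|\sigma(x+a+b)-\sigma(x+a)-\sigma(x+b)+\sigma(x)| .
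\end{align}
Thus $\omega_2(u,v)\leq\omega_1(u\wedge v)\leq1$. Put $\Omega_1(u):=u$ and $\Omega_{L+1}:=\omega_1\circ\Omega_L$. Each function $w$ among $\omega_1$, $\omega_2(\cdot,v)$, $\omega_2(u,\cdot)$ and $\Omega_L$ is nondecreasing, subadditive and zero at zero. Therefore
\begin{align}\label{subadd}
w(\lambda u)\leq(1+\lambda)w(u)\quad(\lambda\geq0),\qquad \lambda w(u)\leq2w(\lambda u)\quad(0\leq\lambda\leq1).
\end{align}

\head{The recursion.} Let $\theta_1:=\frac12+\frac1{2d}$. For integers $m\geq1$ define $E_1(m):=m^{-\theta_1}$ and
\begin{align}\label{defE}
E_{L+1}(m):=\omega_1\big(E_L(m)\big)\ \vee\max_{1\leq k\leq j\leq m}\Big(\frac km\Big)^{\frac12}\Big(\frac jm\Big)^{\frac1{2d}}\omega_2\big(E_L(k),\Omega_L(j^{-1/d})\big).
\end{align}

\begin{lem}\label{elem}
\begin{enumerate}
\item[(a)] $E_{L+1}\geq cE_L$, $c/m\leq E_L(m)\leq1$, and $cu\leq\Omega_L(u)\leq1$ for $u\leq1$.
\item[(b)] $(k/m)^{\theta_1}E_L(k)\leq CE_L(m)$ for $k\leq m$.
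\item[(c)] Extending the maximum in \eqref{defE} to all $k,j\leq m$ multiplies the right-hand side by at most $C$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from $\omega_1(u)\geq\omega_1(1)u/2$ for $u\leq1$. Part (b) is clear for $L=1$. If it holds for $L$, then \eqref{subadd} gives
\begin{align}\label{dom}
(k/m)^{\theta_1}\omega_1(E_L(k))\leq C\omega_1(E_L(m)).
\end{align}
The maximum in \eqref{defE} multiplied by $m^{\theta_1}$ is nondecreasing in $m$, so (b) holds for $L+1$. For (c), a term with $j<k$ is at most the left-hand side of \eqref{dom}.
\end{proof}

\head{Nets and shattering.} An \emph{$r$-net} of a family $\cG$ at $x_{1:n}=(x_1,\dots,x_n)$ is a subset of $\cG$ that approximates every $g\in\cG$ within $r$ at all these points simultaneously. Its \emph{entropy} is the logarithm of its cardinality. A finite set is \emph{$\gamma$-shattered} by $\cG$ if there is a function $h$ such that, for all signs $(u_x)$, some $g\in\cG$ has $u_x(g(x)-h(x))\geq\gamma$ on the set. We denote independent uniform signs by $U_1,U_2,\dots$, and independent standard Gaussian variables by $Z,Z_1,Z_2,\dots$

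\head{Classical results.} We use the following facts.
\begin{enumerate}
\item[(F1)] Any $2m$ points of $\R^d$ can be split into $m$ pairs so that every half-space separates at most $C_dm^{1-1/d}$ of the pairs (\cite{CW89}; see \cite[Section 5.4]{Mat99}).
\item[(F2)] If a family bounded by $B$ does not $\gamma$-shatter any set of $D\geq1$ points, then at any $n$ points it has an $8\gamma$-net of entropy at most $CD\log^2(2+n/\gamma)$ \cite{ABCH97}.
\item[(F3)] If $N$ functions bounded by $1$ are $t$-separated in $L^2$ of a probability measure, $t\in(0,1)$, then they $ct$-shatter a set of at least $c\log N/\log(2/t)$ points \cite[Theorem 1]{MV03}.
\item[(F4)] For bounded $A\subset\R^m$ let $S_A:=\sup_{a\in A}|\sum_iU_ia_i|$. Applying to each coordinate a $\lambda$-Lipschitz map that fixes zero multiplies $\PE S_A$ by at most $2\lambda$ \cite[Theorem 4.12]{LT91}. If $A_1,\dots,A_N$ lie in the centered Euclidean ball of radius $r$, convex concentration \cite[Theorem 6.10]{BLM13} gives
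\begin{align}
\PE\max_pS_{A_p}\leq\max_p\PE S_{A_p}+Cr\sqrt{\log N}.
\end{align}
\end{enumerate}

\subsection{A general remark on smoothing the activation}\label{secsmo}

For $t,u,v\in(0,1]$ let
\begin{align}
\sigma_t(x):=\PE\,\sigma(x+tZ),\qquad \psi_t:=t^2\sigma_t'',\qquad \rho(t):=\|\psi_t\|_\infty,\\
\Gamma_t(u,v):=\rho(t)\Big(1\wedge\frac ut\Big)\Big(1\wedge\frac vt\Big).
\end{align}
We have $\rho(t)>0$, since $\sigma_t$ is bounded and not constant. The heat equation $\partial_t\sigma_t=t\sigma_t''$ and \eqref{subadd} give, for $t_0\in(0,1]$,
\begin{align}\label{LP}
\sigma_{t_0}=\sigma_1-\int_{t_0}^1\psi_t\,\frac{dt}t,\qquad \|\sigma-\sigma_{t_0}\|_\infty\leq2\omega_1(t_0).
\end{align}
Since $\sigma_t$ is a Gaussian smoothing of $\sigma_{t/2}$ at scale $\sqrt3\,t/2$, we also have
\begin{align}\label{der}
\|\psi_t^{(i)}\|_\infty\leq C\rho(t/2)\,t^{-i},\qquad i=0,1,2 .
\end{align}

\begin{lem}\label{mod}
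For all $t,u,v\in(0,1]$ we have $\Gamma_t(u,v)\leq C\omega_2(u,v)$. Conversely,
\begin{align}\label{conv}
\omega_1(uv)+\omega_2(u,v)\leq C\log\Big(\frac2{uv}\Big)\sup_{uv/2\leq t\leq1}\Gamma_t(u,v).
\end{align}
\end{lem}
\begin{proof}
The identity
\[
\psi_t(x)=\tfrac12\PE\big[(Z^2-1)\big(\sigma(x+tZ)-2\sigma(x)+\sigma(x-tZ)\big)\big]
\]
and \eqref{subadd} give $\rho(t)\leq C\omega_2(t,t)$. The first claim follows from \eqref{subadd} again.

Now let $t_0:=uv$, and let $\Gamma$ be the supremum in \eqref{conv}. As $\sigma$ is nondecreasing, $t_0\sigma_{t_0}'(x)\geq c(\sigma(x+t_0)-\sigma(x))$. Hence \eqref{LP} and \eqref{der} give
\[
\omega_1(t_0)\leq Ct_0+C\int_{t_0}^1\rho(t/2)\,\frac{t_0}t\,\frac{dt}t\leq C\log(2/t_0)\,\Gamma .
\]
Here we used $t_0=\Gamma_1(u,v)/\rho(1)$, and $t_0/t\leq(1\wedge\frac ut)(1\wedge\frac vt)$ for $t\in[t_0,1]$. Finally, consider a mixed second difference with steps at most $u$ and $v$. It is at most $8\omega_1(t_0)$ for $\sigma-\sigma_{t_0}$, at most $\Gamma_1(u,v)$ for $\sigma_1$, and at most $C\Gamma_{t/2}(u,v)$ for $\psi_t$ by \eqref{der}. Adding these bounds according to \eqref{LP} proves \eqref{conv}.
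\end{proof}

\section{Upper entropy estimates via the Rademacher theory}\label{secupp}

The Rademacher complexity of $\cF_L$ is at least of order $n^{-1/2}$, so it cannot detect faster rates. We work with the complexity of increments instead. Section \ref{secinc} introduces it, Section \ref{seclay} follows it through one smooth nonlinearity, and Section \ref{secent} completes the induction on the depth.

\subsection{The complexity of increments}\label{secinc}

Call $(x_i,x_i')_{i\leq m}$ a \emph{good pairing} if it has the property in (F1). Given one, write
\begin{align}
\Delta_ig:=g(x_i)-g(x_i'),\qquad V(\cG):=\PE\sup_{g\in\cG}\Big|\frac1m\sum_{i=1}^mU_i\Delta_ig\Big| .
\end{align}
The statement to be proved by induction is
\begin{align}\label{VL}
V(\cF_L)\preceq_mE_L(m)\quad\text{for every $m$ and every good pairing of size $m$.}
\end{align}

\begin{lem}\label{nets}
If \eqref{VL} holds, then for all $m\leq n$ and all $x_{1:n}$, the family $\cF_L$ has a net at $x_{1:n}$ with radius $\preceq_nE_L(m)$ and entropy $\preceq_nm$.
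\end{lem}
\begin{proof}
Suppose that $2m$ points are $\gamma$-shattered around $h$, and pair them by (F1). For every choice of signs, some $g\in\cF_L$ has $U_i\Delta_ig\geq2\gamma+U_i\Delta_ih$ for all $i$. Thus $V(\cF_L)\geq2\gamma$. By \eqref{VL}, no $2m$ points are shattered with margin $\ell_m^CE_L(m)$. This margin is at least $c/n$, and (F2) applies.
\end{proof}

We also need to know that most increments of a given network are small.

\begin{lem}\label{radius}
For every good pairing, every $g\in\cF_L$ and every $t\in(0,1]$,
\begin{align}\label{defr}
\Big(\frac1m\sum_{i=1}^m\Big(1\wedge\frac{|\Delta_ig|}t\Big)^2\Big)^{1/2}\preceq_m r_t:=\max_{j\leq m}\Big(\frac jm\Big)^{\frac1{2d}}\Big(1\wedge\frac{\Omega_L(j^{-1/d})}t\Big).
\end{align}
\end{lem}
\begin{proof}
We first associate with $g$ a random half-space, possibly $\emptyset$ or $\R^d$, such that
\begin{align}\label{sep}
|g(x)-g(x')|\leq C\,\Omega_L(\tau(x,x')),
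\end{align}
where $\tau(x,x')$ is the probability that it separates $x$ from $x'$. For a unit $\sigma(a\cdot x+b)$ of the first layer, take $\{x:S\leq a\cdot x+b\}$, where $S$ has distribution function $\sigma$. For a unit $\sigma(g'+b)$ of a later layer, take the half-space of $g'$ and use $\omega_1(C\Omega_{L-1})\leq C\Omega_L$. For a combination of units, mix their half-spaces with probabilities $p_i$ proportional to $|c_i|$. Then \eqref{sep} follows from the inequality $\sum_ip_i\Omega_L(u_i)\leq2\Omega_L(\sum_ip_iu_i)$, a consequence of \eqref{subadd}.

Since the pairing is good, the numbers $\tau_i:=\tau(x_i,x_i')$ have average at most $C_dm^{-1/d}$. Assign to $i$ the largest power of two $j\leq m$ with $\tau_i\leq j^{-1/d}$. The fraction of indices assigned to $j$ is at most $C(j/m)^{1/d}$. This is Markov's inequality if $2j\leq m$, and it is trivial otherwise. Summing over $j$ gives \eqref{defr}.
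\end{proof}

\subsection{Composition with a smooth function}\label{seclay}

\begin{lem}\label{layer}
Assume \eqref{VL} and fix a good pairing of size $m$. Let $\cG:=\{g+b:g\in\cF_L,\ b\in I\}$, where $I$ is a union of at most $Cm$ unit intervals. If $t\in(0,1]$ and $\|\psi^{(i)}\|_\infty\leq at^{-i}$ for $i=0,1,2$, then
\begin{align}\label{layerb}
V(\psi\circ\cG)\preceq_m a\Big(\eta(m)+r_t\max_{k\leq m}\sqrt{\frac km}\,\eta(k)\Big),\qquad \eta(k):=1\wedge\frac{E_L(k)}t .
\end{align}
\end{lem}
\begin{proof}
Let $T$ denote truncation to $[-1,1]$, and factor
\[
\psi(y)-\psi(y')=T\Big(\frac{y-y'}t\Big)\,W(y,y').
\]
Here $W(y,y')=t\int_0^1\psi'(y'+z(y-y'))\,dz$ if $|y-y'|\leq t$, and $W(y,y')=\pm(\psi(y)-\psi(y'))$ otherwise. The function $W$ is continuous, bounded by $2a$, and $(2a/t)$-Lipschitz for the maximum norm. For $g\in\cG$ put $T_i(g):=T(\Delta_ig/t)$ and $W_i(g):=W(g(x_i),g(x_i'))$, so that $\Delta_i(\psi\circ g)=T_i(g)W_i(g)$. We apply chaining to the second factor only.

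Let $k_p:=2^p\wedge m$ for $0\leq p\leq P:=\lceil\log_2m\rceil$. Combine Lemma \ref{nets} with a grid of step $1/m$ in $I$. This gives nets of $\cG$ at the $2m$ points, with radius $\preceq_mE_L(k_p)$ and entropy $\preceq_mk_p$. If $\pi_pg$ approximates $g$ in the $p$-th net, then
\[
\|W(g)-W(\pi_pg)\|_\infty\preceq_ma\,\eta(k_p).
\]
Write $W(g)=D^0+\dots+D^P+(W(g)-W(\pi_Pg))$, where $D^0:=W(\pi_0g)$ and $D^p:=W(\pi_pg)-W(\pi_{p-1}g)$. The last summand contributes $\preceq_ma\eta(m)$ to $V(\psi\circ\cG)$.

As $g$ varies, $D^p$ ranges over a set whose cardinality has logarithm $\preceq_mk_p$. Also $\|D^p\|_\infty\preceq_ma\eta(k_p)$, because $\eta(1)\geq c$ and $\eta(k_{p-1})\leq C\eta(k_p)$ by Lemma \ref{elem}. For a fixed vector $D$, consider $A_D:=\{(D_iT_i(g)/m)_{i\leq m}:g\in\cG\}$. Contraction, \eqref{VL} and $|T|\leq1$ give $\PE S_{A_D}\preceq_m\|D\|_\infty\eta(m)$. By Lemma \ref{radius}, the Euclidean radius of $A_D$ is $\preceq_m\|D\|_\infty r_t/\sqrt m$. By (F4), the contribution of level $p$ is therefore
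\[
\preceq_ma\,\eta(k_p)\big(\eta(m)+r_t\sqrt{k_p/m}\big).
\]
Summing over $p$ proves \eqref{layerb}.
\end{proof}

\subsection{Entropy estimates}\label{secent}

\begin{thm}\label{upper}
For all $L\geq1$, $m\leq n$ and $x_{1:n}\in(\R^d)^n$, the family $\cF_L$ has a net at $x_{1:n}$ with radius $\preceq_nE_L(m)$ and entropy $\preceq_nm$.
\end{thm}
\begin{proof}
By Lemma \ref{nets} it suffices to prove \eqref{VL}. Every unit of the first layer is a mixture of indicators of half-spaces. These indicators produce at most $Cm^{d+1}$ vectors of increments, each of squared norm at most $C_dm^{1-1/d}$. So (F4) gives $V(\cF_1)\preceq_mm^{-\theta_1}$.

Assume \eqref{VL} for $L$. Let $I$ be the union of the intervals $[i,i+1]$, $i\in\mathbb Z$, for which $\sigma(i+1+B)-\sigma(i-B)>1/m$. There are at most $Cm$ of them. If $b\notin I$ and $g\in\cF_L$, all increments of $\sigma(g+b)$ are at most $1/m$. Take $\cG$ as in Lemma \ref{layer}. Then \eqref{LP} with $t_0=1/m$ gives
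\begin{align}\label{sum}
\frac1BV(\cF_{L+1})\leq\frac1m+4\omega_1(1/m)+V(\sigma_1\circ\cG)+\int_{1/m}^1V(\psi_t\circ\cG)\,\frac{dt}t .
\end{align}
The first two terms are at most $CE_{L+1}(m)$ by Lemma \ref{elem}(a). Lemma \ref{layer} applies with $a=C\rho(t/2)$ to $\psi_t$, by \eqref{der}, and also to $\sigma_1$ with $t=1$. The right-hand side of \eqref{layerb} is then at most a constant times
\[
\Gamma_{t/2}(E_L(m),1)+\max_{k,j\leq m}\Big(\frac km\Big)^{\frac12}\Big(\frac jm\Big)^{\frac1{2d}}\Gamma_{t/2}\big(E_L(k),\Omega_L(j^{-1/d})\big).
\]
By Lemmas \ref{mod} and \ref{elem}(c), this is at most $CE_{L+1}(m)$. The integral in \eqref{sum} costs a further factor $\log m$, so \eqref{VL} holds for $L+1$.
\end{proof}

\section{Lower entropy estimates via Gaussian fields}\label{seclow}

We now realize both terms of \eqref{defE}. Section \ref{secpro} shows that any activation can multiply. Section \ref{secfie} uses this to place inside $\cF_L$ a Gaussian field with about $m$ degrees of freedom, and Section \ref{secpac} extracts a separated set from it.

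In this section, norms of functions on $\R^d$ refer to the cube $Q:=[0,1]^d$. For integers $q\geq2$ we use the convex symmetric sets
\begin{align}
\cK_L(q):=\Big\{f:\ \inf_{g\in\cF_L}\|f-g\|_\infty\leq2^{-q}\Big\}.
\end{align}

\subsection{Products and ridge functions}\label{secpro}

\begin{lem}\label{prod}
Let $L\geq1$, $u,v\in(0,1]$ and $q\geq C\log(2/(uv))$. If $g,h\in\cK_L(2q)$, $\|g\|_\infty\leq u$ and $\|h\|_\infty\leq v$, then
\begin{align}\label{mult}
q^{-C}\big(\omega_1(uv)+\omega_2(u,v)\big)\frac{gh}{uv}\in\cK_{L+1}(q).
\end{align}
In particular, taking $v=1$ and $h\equiv B\wedge1$,
\begin{align}\label{ampl}
q^{-C}\omega_1(u)\,g/u\in\cK_{L+1}(q).
\end{align}
\end{lem}
\begin{proof}
Choose $t\in[uv/2,1]$ that attains at least half of the supremum in \eqref{conv}, and $b$ with $|\psi_t(b)|\geq\rho(t)/2$. The function
\[
\Phi(w):=\sigma_t(b+tw)=(2\pi)^{-1/2}\int\sigma(b+ty)\,e^{-(y-w)^2/2}\,dy
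\]
is entire, is bounded by $e^8$ for $|w|\leq4$, and has $\Phi''(0)=\psi_t(b)$. On $[-1,1]$ it is therefore within $e^84^{-q}$ of its Taylor polynomial of degree $q$.

Markov's polynomial inequality gives $|p''(0)|\leq q^4\max_{[-1,1]}|p|$ for $\deg p\leq q$. By duality, there is a finitely supported signed measure $\nu$ on $[-1,1]$, of total variation at most $q^4$, with $\int p\,d\nu=p''(0)$ for all such $p$. Hence
\begin{align}\label{square}
\Big|\int\Phi(\lambda w)\,\nu(d\lambda)-\psi_t(b)w^2\Big|\leq e^8q^44^{-q},\qquad w\in[-1,1].
\end{align}
The functions $z_\pm:=\frac12\big((1\wedge\frac tu)g\pm(1\wedge\frac tv)h\big)$ belong to $\cK_L(2q)$ and are bounded by $t$. Put
\[
f:=\frac B{2q^4}\int\big(\sigma_t(b+\lambda z_+)-\sigma_t(b+\lambda z_-)\big)\,\nu(d\lambda).
\]
The function $\sigma_t$ is $(1/t)$-Lipschitz. Since $\sigma$ is monotone, $\sigma_t$ is also a uniform limit of convex combinations of translates of $\sigma$. So the distance from $f$ to $\cF_{L+1}$ is at most $B4^{-q}/t$. By \eqref{square}, $f$ is within $Be^84^{-q}$ of
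\[
\frac{B\psi_t(b)}{2q^4}\,\frac{z_+^2-z_-^2}{t^2}=\frac{B\psi_t(b)}{2q^4}\Big(1\wedge\frac ut\Big)\Big(1\wedge\frac vt\Big)\frac{gh}{uv}.
\]
The two errors add up to at most $2^{-q}$. The coefficient of $gh/(uv)$ has absolute value at least $B\Gamma_t(u,v)/(4q^4)$, and \eqref{conv} gives \eqref{mult}.
\end{proof}

For an integer $R\geq1$ define
\begin{align}
H(y):=\frac1R\sum_{r=R+1}^{2R}\cos(ry).
\end{align}
Then $|H|\leq1=H(0)$. Bernstein's inequality for trigonometric polynomials and the $L^1$ bound for the Dirichlet kernel give $\int_0^{2\pi}|H'|\leq2R\int_0^{2\pi}|H|\leq C\log(2R)$.

\begin{lem}\label{ridge}
Let $\tau\in(0,1]$, $q\geq C\log(2R/\tau)$, and $h(x):=H(\xi\cdot x+\alpha)$ with $|\xi|\leq q/\tau$ and $\alpha\in\R$. Then $q^{-C}\Omega_L(\tau)h\in\cK_L(q)$.
\end{lem}
\begin{proof}
Let $[y_0,y_1]$ be the range of $\xi\cdot x+\alpha$ on $Q$. On this interval, $H(y)$ is the uniform limit of
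\[
H(y_0)+\int_{y_0}^{y_1}H'(z)\,\sigma(\lambda(y-z))\,dz\qquad\text{as }\lambda\to\infty .
\]
Each of these integrals is a uniform limit of Riemann sums, by monotonicity of $\sigma$. Since $\int_{y_0}^{y_1}|H'|\leq Cq^2/\tau$, the claim holds for $L=1$. To pass from $L$ to $L+1$, use the claim with $2q$ in place of $q$ and apply \eqref{ampl} with $u=\Omega_L(\tau)$.
\end{proof}

\subsection{Gaussian fields of networks}\label{secfie}

By a \emph{field} we mean a finite sum $G=\sum_iZ_iu_i$, with smooth deterministic $u_i$, whose covariance has the form $\PE[G(x)G(y)]=K(x-y)$ with $K(0)=1$.

\begin{pro}\label{field}
For all $L,m\geq1$ and $q\geq C\log(2m)$ there is a field $G$ such that
\begin{enumerate}
\item[(i)] $\int_{[-1,1]^d}K^2\leq C/m$ and $\sum_i\|u_i\|_{C^1}\leq2^{Cq}$;
\item[(ii)] $q^{-C}E_L(m)\,G\in\cK_L(q)$ with probability at least $1-2^{-q}$;
\item[(iii)] $\|G\|_\infty\leq q$ with probability at least $1-2^{-q}$.
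\end{enumerate}
\end{pro}
\begin{proof}
Property (iii) follows from (i) once $q$ exceeds a constant. Indeed, by Markov's inequality $G$ is $2^{(C+2)q}$-Lipschitz outside an event of probability $2^{-2q}$. It is then within $1$ of its values on a grid of $2^{C'q}$ points, and each of these values exceeds $q-1$ in modulus with probability at most $2e^{-(q-1)^2/2}$.

\emph{A construction.} Let $k\leq j\leq m$, and let $G$ be a field satisfying (i) with $k$ in place of $m$. Put
\[
\tau:=j^{-1/d},\qquad R:=\lceil(m/j)^{1/d}\rceil,\qquad M:=\lceil m/(kR)\rceil,\qquad J:=5RM .
\]
Since $R\leq2m/k$, we have $m/k\leq RM\leq3m/k$. For $\xi_1,\dots,\xi_M\in\R^d$ to be chosen and independent copies $G_{p,a}$ of $G$, define
\begin{align}\label{newG}
h_{p,a}(x):=H\Big(\xi_p\cdot x+\frac{2\pi a}{5R}\Big),\qquad G':=\sqrt{\frac{2R}J}\sum_{p=1}^M\sum_{a=1}^{5R}h_{p,a}G_{p,a}.
\end{align}
Orthogonality of characters gives $\sum_ah_{p,a}(x)h_{p,a}(y)=\frac52H(\xi_p\cdot(x-y))$. So $G'$ is a field, with covariance function
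\[
K'(z)=K(z)\,\frac1M\sum_{p=1}^MH(\xi_p\cdot z).
\]
Draw the $\xi_p$ independently from $N(0,\tau^{-2}I_d)$. Then
\[
0\leq\PE H(\xi_p\cdot z)\leq e^{-\frac{R^2|z|^2}{2\tau^2}},\qquad \PE H(\xi_p\cdot z)^2\leq\frac1R\sum_{r\in\mathbb Z}e^{-\frac{r^2|z|^2}{2\tau^2}}\leq\frac1R\Big(1+\frac{3\tau}{|z|}\Big).
\]
Using $|K|\leq1$, $d\geq2$ and $\tau^d\leq1/k$, we obtain
\[
\PE\int_{[-1,1]^d}K'^2\leq C\Big(\frac\tau R\Big)^d+\frac1{RM}\Big(4\int_{[-1,1]^d}K^2+\int_{|z|\leq\tau}\frac{3\tau}{|z|}\,dz\Big)\leq\frac Cm .
\]
Moreover $\max_p|\xi_p|\leq q/\tau$ with probability greater than $1/2$. We can thus fix $\xi_p$ that satisfy this bound and $\int K'^2\leq C/m$. As $R$, $J$ and $1/\tau$ are at most $Cm$, the field $G'$ satisfies (i). We record that
\begin{align}\label{avg}
\frac1J\sum_{p,a}h_{p,a}G_{p,a}=\frac{G'}{\sqrt{2RJ}},\qquad \frac1{\sqrt{2RJ}}\geq c\Big(\frac km\Big)^{\frac12}\Big(\frac jm\Big)^{\frac1{2d}} .
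\end{align}

\emph{One layer.} Apply the construction with $k=j=1$ to the constant field $G\equiv Z$. With probability at least $1-2^{-q}$, all $|G_{p,a}|$ are at most $q$. On this event Lemma \ref{ridge}, convexity and \eqref{avg} give (ii) for $G'$.

\emph{One more layer.} Assume the proposition for $L$, with $C\geq1$. If $E_{L+1}(m)=\omega_1(E_L(m))$, keep the field given for $(L,m,2q)$ and apply \eqref{ampl} with $u=E_L(m)$.

Otherwise let $(k,j)$ attain the maximum in \eqref{defE}, and apply the construction to the field given for $(L,k,2q)$. Put $u:=E_L(k)$ and $v:=\Omega_L(\tau)$, so that $uv\geq c/m^2$. Outside an event of probability $2J2^{-2q}\leq2^{-q}$, all the functions $(2q)^{-C}uG_{p,a}$ belong to $\cK_L(2q)$ and are bounded by $u$. By Lemma \ref{ridge}, the functions $(2q)^{-C}vh_{p,a}$ belong to $\cK_L(2q)$ and are bounded by $v$. Lemma \ref{prod} gives
\[
q^{-C}\omega_2(u,v)\,h_{p,a}G_{p,a}\in\cK_{L+1}(q)\qquad\text{for all }p,a .
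\]
Averaging and using \eqref{avg} proves (ii) for $G'$.
\end{proof}

\subsection{Separated sets}\label{secpac}

\begin{thm}\label{lower}
For all $L,m\geq1$, the family $\cF_L$ contains at least $e^m$ networks that are bounded by $E_L(m)$ on $Q$ and have mutual distances at least $\ell_m^{-C}E_L(m)$ in $L^2(Q)$.
\end{thm}
\begin{proof}
Take the field of Proposition \ref{field} with $q:=\lceil C'\ell_m\rceil$, and let $\gamma:=q^{-C}E_L(m)$, where we may assume $C\geq2$. For $C'$ large we have $2^{1-q}\leq\gamma/8$. The eigenvalues $\lambda_i$ of the covariance operator of $G$ on $L^2(Q)$ satisfy $\sum\lambda_i=1$ and $\sum\lambda_i^2\leq C/m$. Anderson's inequality and the lower tail bound of \cite[Lemma 1]{LM00} give, for every $f\in L^2(Q)$,
\[
\PP\big(\|G-f\|_2\leq\tfrac12\big)\leq\PP\Big(\sum_i\lambda_iZ_i^2\leq\tfrac12\Big)\leq\exp\Big(-\frac1{16\sum\lambda_i^2}\Big)\leq e^{-cm}.
\]
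The realizations satisfying (ii) and (iii) have probability at least $1/2$. They therefore include $\frac12e^{cm}$ functions that are $\frac12$-separated. Multiply these by $\gamma$ and replace each by a network within uniform distance $2^{1-q}$. The resulting networks are $(\gamma/4)$-separated and bounded by $(q+1)\gamma\leq E_L(m)$.

To obtain $e^m$ networks, apply this to a constant multiple $m'$ of $m$ and multiply by $1\wedge(E_L(m)/E_L(m'))$. The separation is as claimed, because $E_L(m')\geq cE_L(m)$ by Lemma \ref{elem}(b).
\end{proof}

\section{Confidence intervals and their optimality}\label{seccon}

In this section we translate the two entropy estimates into statistical statements, and then solve the recursion at the level of exponents.

\subsection{Setting and additional notation}

As in \cite[Section 4]{Bar22}, let $(X_k,Y_k)_{k\leq n}$ be independent but not necessarily identically distributed. We assume $X_k\in\R^d$ and $|Y_k|\leq B$, and we put $\phi_k(X_k):=\PE[Y_k|X_k]$. The error of a function $f$ and its empirical version are
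\begin{align}
\cD(f):=\frac1n\sum_{k=1}^n\int(f-\phi_k)^2\,d\PP_{X_k},\qquad \cD_n(f):=\frac1n\sum_{k=1}^n\big(f(X_k)-\phi_k(X_k)\big)^2 .
\end{align}
We also write
\begin{align}
\cR_L(n):=\sup_{x_{1:n}}\PE\sup_{f\in\cF_L}\frac1n\sum_{k=1}^nU_kf(x_k),\qquad \epsilon_L(n):=\max_{m\leq n}\Big(E_L(m)^2\wedge\frac mn\Big).
\end{align}

\subsection{The Rademacher complexity and the $L^2$-error}

\begin{thm}\label{rad}
For every $L\geq1$ we have $\cR_L(n)\approx_n\max_{m\leq n}\sqrt{m/n}\,E_L(m)$.
\end{thm}
\begin{proof}
Apply chaining along the nets of Theorem \ref{upper} with $m=2^p\wedge n$. By (F4) and Lemma \ref{elem}, each level contributes $\preceq_n\sqrt{m/n}\,E_L(m)$, and the remainder is $\preceq_nE_L(n)$.

Conversely, let $m\leq n$. By Theorem \ref{lower} and (F3), $\cF_L$ shatters $D$ points with margin $\gamma$, where $D\leq m\preceq_nD$ and $E_L(m)\preceq_n\gamma$. Repeat each of these points at least $\lfloor n/D\rfloor$ times. Khintchine's inequality gives $\cR_L(n)\geq c\gamma\sqrt{D/n}$.
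\end{proof}

\begin{thm}\label{risk}
For all $L,n\geq1$ there is an estimator $\hat f\in\cF_L$ such that, for every sample as above and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}\label{CI}
\cD(\hat f)\leq C\inf_{f\in\cF_L}\cD(f)+\ell_n^C\,\epsilon_L(n)+\frac{C\log(2/\delta)}n .
\end{align}
Conversely, for every estimator $\hat f$ there is an i.i.d.\ model, with $X_k$ uniform on $Q$ and regression function in $\cF_L$, in which $\cD(\hat f)\geq\ell_n^{-C}\epsilon_L(n)$ with probability at least $c$.
\end{thm}
\begin{proof}
Let $m$ be the least integer with $E_L(m)^2\leq m/n$. Then $m\leq n$ and $m/n\leq C\epsilon_L(n)$. By Theorem \ref{upper}, at any $2n$ points $\cF_L$ has an $r$-net of entropy at most $D$, where $r^2+D/n\preceq_n\epsilon_L(n)$. Choose such a net at $X_{1:n}$ without looking at the responses, and let $\hat f$ be a least squares fit in it.\footnote{If $\sigma$ has a jump and $L\geq2$, then $\epsilon_L(n)\geq c$ and \eqref{CI} is trivial. Otherwise the networks with rational parameters are pointwise dense in $\cF_L$, which makes the suprema measurable and permits measurable choices.} Put $\eta:=r^2+(D+\log(2/\delta))/n$.

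Fix $f_0\in\cF_L$ with $\cD(f_0)\leq\inf\cD+\eta$, and let $f_1$ approximate it in the net. By the definition of $\hat f$,
\[
\cD_n(\hat f)\leq\cD_n(f_1)+\frac2n\sum_k\big(Y_k-\phi_k(X_k)\big)(\hat f-f_1)(X_k).
\]
Condition on $X_{1:n}$, and use Hoeffding's inequality with a union bound over the net. With probability $1-\delta/3$, the last term is at most
\[
\frac1{4n}\sum_k(\hat f-f_1)^2(X_k)+C\eta\leq\tfrac12\cD_n(\hat f)+\tfrac12\cD_n(f_1)+C\eta .
\]
We have $\cD_n(f_1)\leq2\cD_n(f_0)+2r^2$, and Bernstein's inequality gives $\cD_n(f_0)\leq2\cD(f_0)+C\eta$ with probability $1-\delta/3$. Thus $\cD_n(\hat f)\leq C(\cD(f_0)+\eta)$ with probability $1-2\delta/3$.

It remains to show, for a large constant $C_1$, that the event
\[
A:=\{\exists f\in\cF_L:\ \cD(f)>C_1(\cD_n(f)+\eta)\}
\]
has probability at most $\delta/3$. Let $\cD_n'$ be computed from an independent copy $X_{1:n}'$ of $X_{1:n}$. For $f$ as in $A$, Chebyshev's inequality gives $\cD_n'(f)\geq\cD(f)/2$ with conditional probability at least $1/2$. In that case the approximation $f'$ of $f$ in a net at the $2n$ points satisfies
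\[
\cD_n'(f')-\cD_n(f')>\tfrac12\big(\cD_n'(f')+\cD_n(f')\big)+C_1\eta/16 .
\]
Independent random swaps of $X_k$ and $X_k'$ preserve the joint law. For each fixed $f'$, Hoeffding's inequality over these swaps bounds the probability of the last display by $\exp(-C_1n\eta/(64B^2))$. A union bound gives $\PP(A)\leq\delta/3$, and \eqref{CI} follows.

For the converse, let $m$ attain the maximum defining $\epsilon:=\epsilon_L(n)$. Multiply the networks of Theorem \ref{lower} by $c_0\sqrt\epsilon/E_L(m)$, with $c_0$ small, and use them as regression functions for responses in $\{-B,B\}$. Their mutual distances are at least $\ell_n^{-C}\sqrt\epsilon$. The Kullback--Leibler divergences between the corresponding samples are at most $Cc_0^2n\epsilon\leq Cc_0^2m$. Since there are at least $e^m$ networks, Fano's method \cite[Theorem 2.5]{Tsy09} gives the claim.
\end{proof}

\subsection{Remarks on the rate in Theorem \ref{risk}}

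Define
\begin{align}\label{defs}
s:=\liminf_{t\to0}\frac{\log\omega_2(t,t)}{\log t}\in[0,2],\qquad \bar s:=s\wedge1,\qquad s_d:=\frac{3d+1}{2d+2}=\frac12+\frac1{2\theta_1}.
\end{align}
By the description of H\"older spaces through second differences, $s$ is the H\"older exponent of $\sigma$, capped at $2$. Starting from $\theta_1$, let
\begin{align}\label{theta}
\theta_{L+1}:=\begin{cases}
s\,\theta_L,& s\,\theta_L\leq\frac12,\\[2pt]
\dfrac12+\dfrac1d\min\Big\{\dfrac12,\ \bar s^{\,L-1}\Big(s-\dfrac1{2\theta_L}\Big)\Big\},& s\,\theta_L>\frac12 .
\end{cases}
\end{align}
For $s\geq1$, this iterates a nondecreasing map of $(\frac12,\theta_1]$ into itself. The sequence is constant if $s\geq s_d$. If $1\leq s<s_d$, it decreases strictly to the larger root of $2d\theta^2-(d+2s)\theta+1=0$.

\begin{pro}\label{expo}
For every $\sigma$ and $L$,
\begin{align}\label{expob}
E_L(m)\leq m^{-\theta_L+o(1)},\qquad \epsilon_L(n)\leq n^{-\frac{2\theta_L}{2\theta_L+1}+o(1)} .
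\end{align}
Both are equalities if the lower limit in \eqref{defs} is a limit.
\end{pro}
\begin{proof}
It suffices to treat $E_L$. By Lemma \ref{mod}, uniformly for $m^{-2}\leq u\leq v\leq1$,
\[
\omega_1(u)\leq m^{o(1)}u^{\bar s},\qquad \omega_2(u,v)\leq m^{o(1)}u^{\bar s}v^{s-\bar s}.
\]
If the limit exists, the reverse bounds follow from $\omega_1(u)\geq\omega_2(u,u)\vee cu$ and $\omega_2(u,v)\geq\omega_2(u,u)\vee\frac u{2v}\omega_2(v,v)$. As \eqref{defE} is monotone in its ingredients, we need only solve it for these powers.

Proceed by induction, and put $\alpha:=\bar s^{\,L-1}/d$. The first term of \eqref{defE} is $m^{-\bar s\theta_L}$. For $k=m^x$ and $j=m^y$, the second is $m^{-\theta_1+\Lambda(x,y)}$, where
\[
\Lambda(x,y):=\frac x2+\frac y{2d}-\bar s\,(\theta_Lx\vee\alpha y)-(s-\bar s)(\theta_Lx\wedge\alpha y).
\]
By homogeneity, the maximum over $0\leq x\leq y\leq1$ is attained at the origin or on $y=1$.

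If $s\theta_L\leq\frac12$, then $s<1$ and $\Lambda(\cdot,1)$ is nondecreasing. The candidates $(0,0)$ and $(1,1)$ give no more than the first term, so the new exponent is $s\theta_L$.

If $s\theta_L>\frac12$, then $\bar s\theta_L>\frac12$ and $x_0:=\alpha/\theta_L\leq1$. The function $\Lambda(\cdot,1)$ decreases on $[x_0,1]$ and is affine on $[0,x_0]$. On the latter interval it increases if $s\leq1$, and it starts from a negative value if $s>1$. So the maximum is $0\vee\Lambda(x_0,1)$, which gives the second line of \eqref{theta}. This exponent is at most $\bar s\theta_L$: for $s\leq1$ because $\alpha\leq\theta_L$, and for $s>1$ because $(\theta_L)$ is nonincreasing.
\end{proof}

The thresholds $s_d$ and $1$ are sharp even when the limit in \eqref{defs} does not exist.

\begin{cor}\label{tri}
Let $\sigma$ be any cumulative distribution function.
\begin{enumerate}
\item[(a)] If $s\geq s_d$, then $\epsilon_L(n)=n^{-\frac{d+1}{2d+1}+o(1)}$ for every $L$. If $s<s_d$, there is $\kappa>0$ such that, for every $L\geq2$, $\epsilon_L(n)\geq n^{-\frac{d+1}{2d+1}+\kappa}$ for infinitely many $n$.
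\item[(b)] If $s\geq1$, then $\cR_L(n)\preceq_nn^{-1/2}$ and $\epsilon_L(n)\leq Cn^{-1/2-c}$ for every $L$. If $s<1$, then for every $\kappa>0$ and all large $L$, $\epsilon_L(n)\geq n^{-\kappa}$ for infinitely many $n$.
\end{enumerate}
\end{cor}
\begin{proof}
The first assertions of (a) and (b) follow from Proposition \ref{expo}, Theorem \ref{rad} and $E_L\geq cE_1$. For the others, note that $E_L(m)\geq m^{-\beta}$ implies $\epsilon_L(n)\geq\frac12n^{-2\beta/(2\beta+1)}$ at $n=\lceil m^{2\beta+1}\rceil$. For any $s'>s$ there are arbitrarily small $t$ with $\omega_2(t,t)\geq t^{s'}$.

If $s<s_d$, take $s'<s_d$, $k=\lfloor t^{-1/\theta_1}\rfloor$ and $j=m=\lfloor t^{-d}\rfloor$ in \eqref{defE}. This gives $m^{\theta_1}E_2(m)\geq ct^{s'-s_d}$. Since $E_L\geq cE_2$, (a) follows.

If $s<1$, take $s'<1$. By \eqref{subadd}, $\omega_1(u)\geq u/(2t^{1-s'})$ for $u\leq t$. Hence $\Omega_L(u_0)\geq t$ for $u_0:=t(2t^{1-s'})^{L-1}$. With $m:=\lfloor u_0^{-1/\theta_1}\rfloor$ we get
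\[
E_L(m)\geq\Omega_L(m^{-\theta_1})\geq t=m^{-\frac{\theta_1}{1+(1-s')(L-1)}+o(1)} .
\]
The exponent tends to zero as $L\to\infty$, which proves (b).
\end{proof}

\begin{exa}
Take $d=2$. For the following activations the limit in \eqref{defs} exists, and the minimax squared error with $L$ hidden layers is $n^{-\beta_L+o(1)}$.
\begin{center}
\begin{tabular}{lcc}
Distribution defining $\sigma$ & $s$ & $\beta_L$\\ \hline
logistic, Gaussian & $2$ & $3/5$\\
uniform (hard sigmoid), exponential & $1$ & $(L+2)/(2L+3)$\\
arcsine & $1/2$ & $3/(3+2^L)$\\
any law with an atom & $0$ & $0$ for $L\geq2$
\end{tabular}
\end{center}
All four rows have the exponent $3/5$ with one hidden layer, and no two of them agree with two hidden layers. The gamma laws with shape parameter $s\in(0,2]$ realize every positive value of $s$ in \eqref{theta}.
\end{exa}

\end{document}
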